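# Cycles, chaos and universality in common-interest multiplayer games on regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a common-interest game all members of a group receive the same payoff, and selection in a well-mixed population can only raise the mean payoff. We ask how much of this order survives on a regular graph of degree $k$. We use the weak-selection pair-approximation equations of Wang, Perc and Szolnoki, under pairwise comparison or death-birth. Games built from two-body terms still converge. With higher-order terms, at every $k\ge3$, open sets of common-interest games have attracting limit cycles with three strategies and chaotic invariant sets with four. Any $n\times n$ matrix game is reproduced exactly on an invariant set by a common-interest game with $2n$ strategies. For $n\ge3$ and $k\ge2r+3$, the dynamics and the mean payoff can be prescribed independently at the uniform state, to orders $r$ and $r+1$. Finally, for pairwise comparison and $k\ge4$, we prove that the cycles, the chaos and the reproduction of matrix games also occur in the deterministic limit of the stochastic process on random regular graphs, without pair approximation.

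---

Evolutionary cycles are usually traced to a conflict of interest: defectors exploit cooperators, punishers suppress defectors, and cooperators free-ride on punishers. At the opposite extreme are games in which a group shares one payoff. Their well-mixed replicator equation is a gradient flow of the mean payoff, as in Fisher's fundamental theorem [1]. Related regularity is known in structured populations. Potential games on lattices have Gibbs stationary states under logit updating [2], and imitation in potential population games converges on connected undirected community networks [3]. Chaos has been observed in a network replicator equation, but for rock-paper-scissors payoffs [4].

For two-player games on regular graphs, Ohtsuki and Nowak [5] found that structure acts by transforming the payoff matrix. Their transformation turns a symmetric matrix into another potential game, so it creates no cycles from common interest. Wang, Perc and Szolnoki [6] extended the theory to any number of strategies in groups of $k+1$ players. They showed that structure can turn a public goods game with pool punishment into a cyclic one. This raises a question that needs both their many strategies and their many players: *does a cycle created by the graph require any conflict in the game?*

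Population genetics offers the closest precedent. Constant selection can cycle when combined with recombination [7,8] or mutation [9], and chaos under selection and recombination has recently been reported [10]. In those models a second force changes the frequencies. Here neutral copying leaves the expected frequencies unchanged, and the whole vector field is linear in the shared payoff.

In this work, we show that no conflict is required, and that at large degree common interest places no restriction on finite-order local behavior. We borrow two general ideas: Akin's use of selection to adjust the symmetric part of a Jacobian [7], and the realization of Taylor polynomials as a route to complex dynamics [11]. The new ingredient is an asymmetry between related and unrelated group members, which first appears in three-body interactions.

## Results

### Model overview

Each individual on a $k$-regular graph, $k\ge3$, uses one of $n$ strategies and organizes a game with its neighbors. As in ref. [6], $a_{i|\mathbf k}$ is the payoff of an $i$-player with co-player configuration $\mathbf k$. The game has **common interest** if
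$$a_{i|\mathbf k}=\Phi(\mathbf k+e_i)$$
for a function $\Phi$ of the group composition $\mathbf g=(g_1,\dots,g_n)$, where $e_i$ is the $i$th unit vector. An individual's payoff $\pi$ is accumulated over its $k+1$ groups.

Put $p=1/(k-1)$ and $\rho=1-p$. In pair approximation, the strategies form a Markov chain on the $k$-regular tree, with marginal $x$ and transition probabilities $q_{j|i}=\rho x_j+p\mathbf 1\{i=j\}$. Let $\pi_i^{(d)}$ be the expected payoff at distance $d$ from an $i$-player. With the selection strength $\delta$ absorbed into time, the equations of ref. [6] for pairwise comparison (PC) and death-birth (DB) are
$$\dot x_i=\tfrac12x_i\big(\pi_i^{(0)}-\pi_i^{(1)}\big)\quad\text{(PC)},\qquad \dot x_i=\tfrac{k-1}{k}x_i\big(\pi_i^{(0)}-\pi_i^{(2)}\big)\quad\text{(DB)}.\tag{1}$$
We write either system as $\dot x=F_\Phi(x)$, and the mean group payoff as $W_\Phi(x)$. Theorems 1–3 hold for both rules.

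Let $x^*=(1/n,\dots,1/n)$ and $H=\{u\in\mathbb R^n:\sum_iu_i=0\}$. A vector field $V$ on $\mathbb R^{n-1}$ is **realizable** if there is a sequence of common-interest games and affine bijections $\mathbb R^{n-1}\to x^*+H$ with two properties. Each bounded set is eventually mapped into the interior of the simplex. The pulled-back fields converge to $V$ locally uniformly, with all derivatives.

### Three-body interactions create rotation

**Theorem 1.** *Let $k\ge3$.*

*(i) If $\Phi$ is a polynomial of degree at most two in $\mathbf g$, then $F_\Phi$ is the replicator field of a symmetric matrix, and every orbit converges.*

*(ii) If $n=3$ and*
$$\Phi=(g_1-g_2)(g_2-g_3)(g_3-g_1),\tag{2}$$
*then a punctured neighborhood of $x^*$ is filled with periodic orbits.*

Intuitively, consider three group members, two of whom inherited strategy $i$ from a common ancestor, while the third independently plays $l$. All three earn the same, but selection credits the pair with a weight $\beta$ and the third member with a smaller weight $\gamma$. The matrix $M$ of these shared payoffs therefore acts as $\beta M+\gamma M^{\top}$, which need not be symmetric.

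### Arbitrary local dynamics and mean payoff

**Theorem 2.** *Let $n\ge3$, $r\ge0$ and $k\ge2r+3$. For any polynomials $V:H\to H$ of degree at most $r$ and $U:H\to\mathbb R$ of degree at most $r+1$, there is an $n$-strategy common-interest game with*
$$F_\Phi(x^*+u)=V(u)+O(|u|^{r+1}),\qquad W_\Phi(x^*+u)=U(u)+O(|u|^{r+2}).$$
*Moreover, every polynomial vector field of degree at most $r$ on $\mathbb R^{n-1}$ is realizable.*

No auxiliary strategies are used. For example, take $k\ge5$, $V=-u$ and $U=|u|^2$. Nearby populations then converge to a strict local *minimum* of the mean payoff.

### Complex dynamics at every degree

**Theorem 3.** *Let $k\ge3$.*

*(i) Every field $V(u)=c+Au+\chi(\ell(u))\,w$ on $\mathbb R^{n-1}$ is realizable with $n$ strategies. Here $c,w$ are vectors, $A$ is a matrix, $\ell$ is a nonzero linear form, and $\chi$ is a polynomial of degree at most $k$.*

*(ii) For every $n\times n$ matrix $A$, there is a common-interest game with $2n$ strategies $(i,\pm)$ and the following properties. The set $\{x_{i,+}=x_{i,-}\text{ for all }i\}$ is invariant and is approached by every interior orbit. On it, the totals $z_i=x_{i,+}+x_{i,-}$ satisfy exactly*
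$$\dot z_i=z_i\big((Az)_i-z\cdot Az\big).$$

**Corollary.** *Each of the following occurs for a nonempty open set of common-interest games:*

- *(a) an attracting limit cycle, for $n=3$ and every $k\ge3$;*
- *(b) a suspended hyperbolic horseshoe, and hence positive topological entropy, for $n=4$ and every $k\ge3$;*
- *(c) a Lorenz attractor, for $n=4$ and every $k\ge7$;*
- *(d) at least $c\,k^2\log k$ limit cycles, for $n=3$ and all large $k$, where $c>0$ is an absolute constant.*

These numbers of strategies are minimal, since flows on an interval have no cycles and planar flows have no horseshoes.

### Beyond pair approximation

Pair approximation prescribes the very three-body correlations on which these effects depend, so we also examine the underlying process. Each individual $v$ picks a uniform neighbor $w$ at rate one and copies it with probability $1/(1+e^{-\delta(\pi_w-\pi_v)})$. Let $X(t)$ be the vector of strategy frequencies.

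Take $k$-regular graphs on $N\to\infty$ vertices whose spectral gaps are bounded away from zero. Assume that, for each radius, the fraction of balls containing a cycle tends to zero. Random regular graphs have these properties in probability [12,13].

**Theorem 4.** *Let $k\ge4$, and fix a common-interest game $\Phi$. Suppose that $\delta\to0$, $N\delta\to\infty$ and $X(0)\to x(0)$. Then $X(\tau/\delta)$ converges in probability, uniformly on bounded intervals of $\tau$, to the solution of a polynomial equation $\dot x=F^{\rm st}_\Phi(x)$. Theorems 1 and 3, and parts (a) and (b) of the Corollary, hold for $F^{\rm st}$.*

The convergence follows the established method of voter model perturbations [14–16], and we include a proof for completeness. The new step is the inequality $\beta>\gamma$ for the true genealogy.

## Discussion

Cycling on a graph is not evidence of a conflict of interest. It can arise from a shared payoff as soon as there are three strategies and three-body interactions. Multi-strategy multiplayer games therefore differ qualitatively from both two-strategy multiplayer games and multi-strategy two-player games.

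The results have limits. Theorems 2 and 3(i) place the prescribed dynamics in a small part of the simplex, whereas Theorem 3(ii) is global. Theorem 2 and all statements about DB are proved only for Eq. (1). Theorem 4 concerns times of order $1/\delta$, and any finite population eventually fixates. It leaves open $k=3$, where the only missing step is $\beta\ne\gamma$.

## Methods

### Covariance form of the dynamics

Let $S$ consist of a vertex $o$ of the tree and its $k$ neighbors, called leaves. Write $\xi_v$ for the strategy at $v$, $1_i(v)=\mathbf 1\{\xi_v=i\}$, and $\Phi_v$ for the payoff in the group organized by $v$. Let $P$ average over neighbors. Put $L=(I-P)/2$ for PC and $L=I-P^2$ for DB.

Equation (1) says that $F_i=\mathbb E[1_i(o)(L\pi)(o)]$, where $\pi=(I+kP)\Phi_\bullet$. The expectation $\mathbb E[1_i(v)\Phi_w]$ depends only on the distance from $v$ to $w$. Hence
$$F_i=\mathbb E\Big[\Phi_o\sum_v\omega(v)\big(1_i(v)-x_i\big)\Big],\qquad\omega=L\mathbf 1_S,\tag{3}$$
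where we used $\sum_v\omega(v)=0$. At distances $0,1,2,3$ from $o$, the weights are
$$\tfrac1{2k}\,(0,\ k-1,\ -1,\ 0)\quad\text{(PC)},\qquad \tfrac1{k^2}\,\big(k(k-1),\ (k-1)^2,\ -1,\ -1\big)\quad\text{(DB)},$$
and they vanish farther out.

There are $p^{-s}$ vertices $v$ lying $s$ steps beyond a leaf $u$. Given $\xi_S$, each $1_i(v)-x_i$ has mean $p^s(1_i(u)-x_i)$. In pair approximation we may therefore replace $\omega$ by a weight $\omega_0$ at $o$ and a weight $\omega_1$ at each leaf:
$$(\omega_0,\omega_1)=\Big(0,\frac{k-2}{2k}\Big)\ \text{(PC)},\qquad(\omega_0,\omega_1)=\Big(\frac{k-1}k,\frac{k^2-2k-1}{k^2}\Big)\ \text{(DB)}.\tag{4}$$
In both cases $\omega_0\ge0$ and $\omega_1>0$.

### The decomposition into families

The Markov chain can be sampled by keeping each edge with probability $p$ and giving each component an independent strategy of law $x$. We call the components *families*. Equations (5) and (6) below hold for any random partition into independently colored families.

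A *$d$-body game* has $\Phi_o=\sum_{T\subset S,\,|T|=d}\phi(\xi_T)$ with $\phi$ symmetric. We extend $\phi$ multilinearly. Put $C(x)=\operatorname{diag}(x)-xx^\top$ and $\omega(B)=\sum_{v\in B}\omega(v)$.

Condition on the partition $\Pi$ in Eq. (3). Families disjoint from $T$ contribute zero. We obtain $F_\Phi=C(x)f$, the replicator field with fitness
$$f_i=\sum_T\mathbb E\sum_{B\in\Pi,\ B\cap T\ne\emptyset}\omega(B)\,\mathbb E\big[\phi(\xi_T)\mid\Pi,\ \xi_B=i\big].\tag{5}$$

Let $\alpha_d$ be the total expected weight $\omega(B)$ in Eq. (5) from cases where $T$ meets $d$ different families. For $d=3$, consider instead the cases where $T$ splits into a pair and a single member. Let $\beta$ be the total expected weight of the pair's family, and $\gamma$ that of the single member's family. For $d=1,2,3$, Eq. (5) reads
$$\begin{aligned}f_i&=\alpha_1\phi(i),\\ f_i&=\alpha_2\phi(i,x)+\alpha'\phi(i,i),\\ f_i&=\alpha_3\phi(i,x,x)+\sum_l\big[\beta\phi(i,i,l)+\gamma\phi(l,l,i)\big]x_l+\alpha''\phi(i,i,i),\end{aligned}\tag{6}$$
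with constants $\alpha',\alpha''$. The property we need is
$$\alpha_1,\dots,\alpha_{k+1}>0,\qquad\beta>\gamma.\tag{7}$$

In pair approximation, Eq. (4) gives $\alpha_d>0$. A triple containing $o$ splits as $2+1$ with probability $2p\rho$, and the conditional mean difference of the two weights is $\omega_0+\rho\omega_1$. For a triple of leaves, these quantities are $3p^2\rho$ and $\omega_0+2\rho\omega_1$. Summing over triples gives
$$\beta-\gamma=k\rho(\omega_0+\rho\omega_1)+\tfrac12k\rho^2(\omega_0+2\rho\omega_1)>0.$$

# Supplementary Information

## Supplementary Note 1: Constructions at fixed degree

This note uses only Eqs. (5)–(7). Call $f$ *attainable* if $C(x)f=F_\Phi$ for some $\Phi$. Attainable functions form a vector space, which contains the following.

- **(A)** All constant vectors, by the first line of Eq. (6).
- **(B)** All $Bx$ with $B$ symmetric, by the second line and (A).
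- **(C)** All $\chi(x_1)e_1$ with $\deg\chi\le k$. Indeed, for $d\le k+1$, the kernel indicating that all $d$ members play strategy 1 gives $(\alpha_dx_1^{d-1}+\text{lower powers of }x_1)\,e_1$.
- **(D)** The function $\alpha_3\phi(\cdot,x,x)+(\beta-\gamma)Mx$, whenever $M_{il}=\phi(i,i,l)$ is antisymmetric. Every antisymmetric $M$ arises from some symmetric $\phi$.

### 1.1 Proof of Theorem 1

A quadratic $\Phi$ is a sum of one-body and two-body games. Its fitness is $Bx+c$ with $B$ symmetric, which gives the replicator field of the symmetric matrix $B_{il}+c_i+c_l$. Every orbit of such a field converges [17].

For part (ii), write Eq. (2) as $\Lambda(\mathbf g)$. With indices modulo 3,
$$\Lambda(\mathbf g)=2\sum_i\binom{g_i}2(g_{i-1}-g_{i+1}).$$
This is a three-body game of type (D) with $\phi(x,x,x)=6\Lambda(x)$. Therefore
$$f_i=2\alpha_3\,\partial_i\Lambda(x)+2(\beta-\gamma)(x_{i-1}-x_{i+1}).$$
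The first term is $O(|x-x^*|^2)$. So $x^*$ is an equilibrium with nonzero imaginary eigenvalues $\pm2\mathrm i(\beta-\gamma)/\sqrt3$, and nearby orbits cross the line $x_1=x_2$ twice.

Exchanging strategies 1 and 2 changes the sign of $\Phi$. Reflection in this line thus reverses the flow, and these orbits are closed. ∎

### 1.2 Rescaling

Call a homogeneous field $V_s$ of degree $s$ a *leading term* if $F_\Phi(x^*+u)=V_s(u)+O(|u|^{s+1})$ for some $\Phi$.

**Lemma 1.** *Every finite sum of leading terms is realizable.*

*Proof.* In the coordinates $x=x^*+\varepsilon u$, the game $\varepsilon^{1-s}\Phi$ has the polynomial field $\varepsilon^{-s}F_\Phi(x^*+\varepsilon u)$. Its coefficients converge to those of $V_s$ as $\varepsilon\to0$. Now add the games. ∎

### 1.3 Proof of Theorem 3(i)

The Jacobian of (D) is a symmetric matrix plus $(\beta-\gamma)M$. Together with (A) and (B), this lets us prescribe both $f(x^*)$ and $Df(x^*)$. Since $nC(x^*)$ is the orthogonal projection onto $H$, every constant or linear field on $H$ is a leading term. By (C), so is $u_1^sC(x^*)e_1$ for each $s\le k$.

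If $\ell(w)\ne0$, there is a linear isomorphism $\mathbb R^{n-1}\to H$ that turns $\ell$ into $u_1$ and $w$ into a multiple of $C(x^*)e_1$. Lemma 1 then applies. If $\ell(w)=0$, perturb $w$ and take a diagonal sequence. ∎

### 1.4 Proof of Theorem 3(ii)

Write $A=B+(\beta-\gamma)M$, with $B$ symmetric and $M$ antisymmetric. For signs $s,t,t'$, define
$$\psi\big((i,s),(j,t);(l,t')\big)=st\,\mathbf 1\{i=j\}\,M_{il}.$$
Let $\phi$ be the sum of $\psi$ over the three cyclic orders of its arguments. It is symmetric. Since $M_{ii}=0$, we have $\phi((i,s),(i,s),(l,t))=M_{il}$, so (D) applies.

Using (B), add the symmetric matrix with entries $B_{il}-Kst\,\mathbf 1\{i=l\}$. With $\Delta_i=x_{i,+}-x_{i,-}$, the resulting fitness is
$$f_{i,s}=(Az)_i+\alpha_3\sum_l\Delta_l^2M_{li}-s\Delta_i\big(K-2\alpha_3(Mz)_i\big).$$
On $\{\Delta=0\}$ this equals $(Az)_i$, which gives invariance and the stated equation.

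Choose $K=1+2\alpha_3\max|M_{il}|$. Along an interior orbit, $\log(x_{i,+}/x_{i,-})$ has the sign of $\Delta_i$, so
$$\frac{d}{dt}\Big|\log\frac{x_{i,+}}{x_{i,-}}\Big|\le-2|\Delta_i|.$$
Thus $|\Delta_i|$ is integrable over $t\ge0$. It is also Lipschitz in time, so it tends to zero. ∎

## Supplementary Note 2: Prescribing the dynamics and the mean payoff

Let $G_l(x)=\mathbb E[\Phi_o\mid\xi_o=l]$. Under this conditioning the leaves are independent with law $y^l(x)=\rho x+pe_l$. Differentiating the multinomial law shows that the covariance of $\Phi_o$ with the vector of leaf counts is $\rho^{-1}C(y^l)\nabla G_l$. The extension of $G_l$ off the simplex is irrelevant, because $C(y^l)$ annihilates constant vectors. Equations (3) and (4) give
$$F_\Phi=(\omega_0+kp\omega_1)\,C(x)G+\frac{\omega_1}\rho\sum_lx_l\,C(y^l)\nabla G_l,\qquad W_\Phi=\sum_lx_lG_l.\tag{S1}$$

The functions $G_l$ sample the same game near $n$ different points $y^l$. This makes them locally independent.

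### 2.1 Interpolation

**Lemma 2.** *If $k\ge2s+1$, the Taylor polynomials of order $s$ of $G_1,\dots,G_n$ at $x^*$ can be prescribed arbitrarily.*

*Proof.* The map $\Phi\mapsto Q(y)=\sum_{\mathbf g}\binom{k+1}{\mathbf g}\Phi(\mathbf g)y^{\mathbf g}$ is a bijection onto the forms of degree $k+1$, and $(k+1)G_l=(\partial_lQ)(y^l)$. Put
$$\lambda_l(y)=\frac1p\Big(y_l-\frac\rho n\sum_jy_j\Big),\qquad\text{so that}\qquad\lambda_l\big(y^j(x^*+u)\big)=\mathbf 1\{j=l\}+(k-2)u_l.$$

Let $\mathcal R$ be the space of forms of degree $s$. The derivative $\partial_l$ maps $\lambda_l^{k+1-s}\mathcal R$ into $\lambda_l^{k-s}\mathcal R$. It is injective, since a nonzero multiple of $\lambda_l$ cannot be independent of $y_l$. By dimension it is bijective.

Choosing $Q\in\lambda_l^{k+1-s}\mathcal R$, we can therefore make $G_l$ equal to $(1+(k-2)u_l)^{k-s}$ times any polynomial of degree at most $s$ on $H$. This gives any Taylor polynomial of order $s$. For $j\ne l$, the function $G_j$ is divisible by $u_l^{k-s}$, and $k-s\ge s+1$. Summing these choices over $l$ proves the lemma. ∎

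### 2.2 Proof of Theorem 2

We first solve Eq. (S1) for analytic functions $G_l$ near $x^*$, with $V$ and $U$ on the left-hand sides. Set $G_l=U+\theta_l/x_l$, where $\theta$ takes values in $H$. The second equation then holds automatically.

The first is a linear first-order system for $\theta$, also with values in $H$. In the coordinates $x_1,\dots,x_{n-1}$, the coefficient of $\partial_1\theta$ is the map
$$\zeta\in H\ \longmapsto\ \frac{\omega_1}\rho\sum_l\zeta_l\,C(y^l)e_1=\omega_1p\,\big[\zeta_1(e_1-x)-x_1\zeta\big].$$
The first component of the bracket is $(1-2x_1)\zeta_1$. At $x^*$ we have $x_1=1/n\ne1/2$. So if the bracket vanishes, then $\zeta_1=0$ and hence $\zeta=0$.

The system can thus be solved for $\partial_1\theta$ near $x^*$. The Cauchy–Kovalevskaya theorem gives an analytic solution with $\theta=0$ on $x_1=1/n$.

By Lemma 2 with $s=r+1$, some game matches the resulting $G_l$ to order $r+1$. Equation (S1) contains only first derivatives, so both expansions in the theorem follow. In particular, every homogeneous field of degree at most $r$ is a leading term, and Lemma 1 gives realizability. ∎

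## Supplementary Note 3: Applications

*Proof of the Corollary.* Each object below is compact and persists under small smooth perturbations. It therefore occurs for some game in a realizing sequence, and for all nearby games.

**(a)** The van der Pol system $\dot u_1=u_2+u_1-u_1^3/3$, $\dot u_2=-u_1$ has a hyperbolic attracting cycle. Apply Theorem 3(i).

**(b)** The Michelson equation $y'''+y'+y^2/2=c^2$, written as a system in $\mathbb R^3$, also has the form in Theorem 3(i). Wilczak [18] proved, with computer assistance, that for some $c$ it has a homoclinic orbit to a saddle-focus. The field is divergence-free, so the real eigenvalue is twice as large in modulus as the real part of the complex pair. Shilnikov's theorem [19], applied to the flow or its reversal, gives a hyperbolic horseshoe.

**(c)** The classical Lorenz system is quadratic and has a robust strange attractor [20]. Apply Theorem 2 with $r=2$.

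**(d)** For large $r$, there are planar fields of degree at most $r$ with at least a constant times $r^2\log r$ limit cycles [21]. These cycles may be taken hyperbolic [22, Proposition 2]. Apply Theorem 2 with $r=\lfloor(k-3)/2\rfloor$. ∎

## Supplementary Note 4: The stochastic process

Start coalescing random walks from the vertices of the tree. Two vertices now belong to the same family if their walks eventually merge. Give the families independent strategies of law $x$, and define $F^{\rm st}_\Phi$ by Eq. (3) with $\omega=\frac12(I-P)\mathbf 1_S$. Equations (5) and (6) still hold. To prove Theorem 4, it remains to show convergence and Eq. (7).

### 4.1 Separation of time scales

Expanding the copying probability shows that $X$ has drift $\delta D(\xi)+O(\delta^2)$, where
$$D_i(\xi)=\frac1N\sum_w\Phi_w\sum_v(L\mathbf 1_{S_w})(v)\,1_i(v)$$
and $S_w$ is the group of $w$. Each summand depends only on the ball of radius two around $w$. We claim that
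$$\lim_{s\to\infty}\limsup_{N\to\infty}\ \sup_\xi\big|\mathbb E_\xi D(\xi(2s))-F^{\rm st}_\Phi(X(\xi))\big|=0.\tag{S2}$$

Couple the process to the neutral one, $\delta=0$, using the same clocks, neighbors and uniform acceptance variables. Trace the neutral ancestral lines of one ball back over time $2s$. The two processes agree on the ball unless a line encounters an acceptance variable within $O(\delta)$ of $1/2$. This has probability $O(s\delta)$.

The lines are coalescing walks with generator $-L$. For all but a vanishing fraction of balls, they can be coupled up to time $2s$ with walks on the tree, with error $o(1)$. On the tree, the probability $\varepsilon(s)$ of any merger after time $s$ tends to zero as $s\to\infty$. Up to this error, the partition at time $s$ is final and the surviving lines continue independently.

A line at $v$ at time $s$ then ends on strategy $i$ with probability $(e^{-sL}1_i)(v)$. If the spectral gap of $P$ is at least $\lambda$, then
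$$\frac1N\sum_v\big|(e^{-sL}1_i)(v)-X_i\big|\le e^{-\lambda s/2}.$$
The walk preserves the uniform law, and each vertex lies in boundedly many balls. After averaging over $w$, the total error is $O(\varepsilon(s)+e^{-\lambda s/2})+o(1)$, uniformly in $\xi$. This proves Eq. (S2).

The bounded variables $D(\xi(t+2s))-\mathbb E_{\xi(t)}D(\xi(2s))$ are centered, and they are uncorrelated at time lags above $2s$. Their integral over $[0,\tau/\delta]$, multiplied by $\delta$, has second moment $O(s\delta)$. Shifting time by $2s$ also costs $O(s\delta)$. By Eq. (S2), therefore,
$$\delta\int_0^{\tau/\delta}\big[D(\xi(t))-F^{\rm st}_\Phi(X(t))\big]\,dt\to0$$
in probability. The convergence is locally uniform because this expression is uniformly Lipschitz in $\tau$.

Finally, the martingale part of $X(\tau/\delta)$ has variance $O(1/(N\delta))$. Doob's and Gronwall's inequalities give the convergence in Theorem 4.

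### 4.2 A cancellation identity

Write $t'\sim t$ for adjacency. The weight of a family is
$$\omega(B)=\frac1{2k}\sum_{t\in S}\sum_{t'\sim t}\big[\mathbf 1_B(t)-\mathbf 1_B(t')\big].\tag{S3}$$

Let $R(t_1,\dots,t_d)$ be the probability of an event determined by which arguments share a family. Suppose that $R$ is invariant under a transitive group of permutations of its arguments. Then
$$\sum_{t_1,\dots,t_d\in S\ \text{distinct}}\ \sum_{t'\sim t_1}\big[R(t_1,t_2,\dots,t_d)-R(t',t_2,\dots,t_d)\big]=0.\tag{S4}$$
Indeed, conditioning on the first jump shows that the analogous sums for the $d$ coordinates add to zero. By symmetry they are equal. Related identities for two and three walks appear in ref. [15].

To evaluate $\alpha_d$, let $R(t,T)$ be the probability that $t$ and the $d$ members of $T$ lie in $d+1$ different families. Equation (S3) gives
$$2k\alpha_d=\sum_T\sum_{t\in S}\sum_{t'\sim t}\big[R(t',T)-R(t,T)\big].$$
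The terms with $t\notin T$ cancel by Eq. (S4). For $t\in T$ we have $R(t,T)=0$, and $R(t',T)>0$ whenever $t'\notin T$, because walks from distinct vertices can escape along disjoint branches. Hence $\alpha_d>0$.

Next, consider ordered triples $(t,y,z)$ of distinct vertices of $S$, together with a neighbor $t'$ of $t$. On the event that $t$ and $t'$ are in different families, call these families 1 and 2. Sum the probabilities of the following subevents over $(t,y,z,t')$, and divide by $k$:

- $A_1$: $y$ is in family 1.
- $A_{ab}$, for $a,b\in\{1,2\}$: $y$ is in family $a$ and $z$ is in family $b$.
- $A_{33}$: $y$ and $z$ share a third family.

Let $h(\cdot)$ be the probability that all its arguments share a family, and let bars separate different families. Insert Eq. (S3) into the definitions of $\beta$ and $\gamma$, for a triple splitting as $t_1t_2|t_3$. The probabilities that appear are, respectively,
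$$\mathbb P(tt_1t_2|t_3)=h(t,t_1,t_2)-h(t,t_1,t_2,t_3)\qquad\text{and}\qquad\mathbb P(tt_3|t_1t_2).$$
Both $h$-terms and the last probability have transitive symmetry. By Eq. (S4), only $t\in\{t_1,t_2,t_3\}$ contributes. Each split is counted twice among ordered triples, so
$$4\beta=2(A_1-A_{11})-A_{22},\qquad4\gamma=A_{22}+A_{33}-2A_{12}.$$
Equation (S4) for $h(t,y,z)$ also gives $A_{11}=A_{22}$. Therefore
$$4(\beta-\gamma)=2A_1+2A_{12}-4A_{11}-A_{33}.\tag{S5}$$

### 4.3 A bound for three walks

Put $m=k-1=1/p$. By gambler's ruin, two walks at distance $d$ merge with probability $p^d$. Let $e(T)$ be the number of edges of the subtree spanned by $T$.

**Lemma 3.** *For any set $T$ of three vertices, $h(T)\le\sigma p^{e(T)}$, where $\sigma=2m(m+1)/(3m^2+1)<1$.*

*Proof.* Let each walk cross each incident edge at rate one. Define $\bar h(T)=\sigma p^{e(T)}$ for triples and $\bar h(T)=p^{e(T)}$ for smaller sets.

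The moves of an end vertex of the spanned subtree give $p^{e(T)}$ zero drift, since $p^{-1}+mp=k$. So $\bar h$ is harmonic, except at triples lying on one path. There the middle walk gives $p^{e(T)}$ the drift $-(m-1)\rho\,p^{e(T)}$. A merger is produced by at most two end moves, each leading to the value $mp^{e(T)}$, and at most two middle moves, each leading to $p^{e(T)}$. The drift of $\bar h$ is thus at most
$$p^{e(T)}\big[-\sigma(m-1)\rho+(1-\sigma)(2m+2)\big]=0.$$
Hence $\bar h$ defines a nonnegative supermartingale that equals one after complete coalescence, and $h\le\bar h$. ∎

### 4.4 Proof that $\beta>\gamma$ for $k\ge4$

Let $u,w,w'$ be distinct leaves, and let $v\notin S$ be adjacent to $u$. By Lemma 3,
$$c_1=h(u,o,w)\le\sigma p^2,\qquad c_2=h(u,w,w')\le\sigma p^3,\qquad c_3=h(v,u,w)\le\sigma p^3.$$
Also put $d_1=h(o,u,w,w')$, $d_2=h(v,u,o,w)$ and $d_3=h(v,u,w,w')$.

After division by $k$, the edge types $(t,t')=(o,u),(u,o),(u,v)$ have multiplicities $1,1,m$. Counting in this order gives
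$$\begin{aligned}
A_1&=m^2(p-c_1)+m^2(p^2-c_1)+m^2\big[p-c_1+m(p^2-c_3)\big],\\
A_{12}&\ge m(p-c_1)+m(p^2-c_1),\\
A_{11}&=m(m-1)\big[c_1-d_1+\mathbb P(uww'|o)\big]+2m^2(c_1-d_2)+m^2(m-1)(c_2-d_3),\\
A_{33}&=2m(m-1)\,\mathbb P(o|u|ww')+2m^2\,\mathbb P(v|u|ow)+m^2(m-1)\,\mathbb P(v|u|ww').
\end{aligned}$$
The second line keeps only the terms with $z=t'$.

The events $uww'|o$ and $o|u|ww'$ are disjoint parts of $ww'|o$, which has probability $p^2-c_1$.

For the last two probabilities, construct the coalescing walks from four independent walks. The event $v|u|yz$ requires the walks from $y,z$ to meet and those from $u,v$ never to meet. Hence $\mathbb P(v|u|ww')\le p^2\rho$. The event $v|u|ow$ also requires that the first of the $4k$ possible jumps does not cross the edge $uo$. Hence
$$\mathbb P(v|u|ow)\le p\rho-\eta,\qquad\eta=\frac{p(1-p^2)+p^2\rho}{4k}.$$

Substituting into Eq. (S5), we obtain
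$$\begin{aligned}4(\beta-\gamma)\ge{}&3m+4+5p-(14m^2+4m)c_1-4m^2(m-1)c_2-2m^3c_3\\&+4m(m-1)d_1+8m^2d_2+4m^2(m-1)d_3+2m^2\eta.\end{aligned}\tag{S6}$$
The first line is at least $3m+4+5p-20\sigma$, and the second is nonnegative. For $k\ge6$, the first line is positive because $3m+4+5p\ge20$. For $k=5$, it is at least $69/4-800/49>0$.

For $k=4$, we have $\sigma=6/7$ and $2m^2\eta=5/12$. Keeping only certain first jumps that cause a merger gives
$$16d_1\ge3c_1+3c_2,\qquad16d_2\ge2c_1+4c_3,\qquad16d_3\ge c_2.$$
Equation (S6) then yields
$$4(\beta-\gamma)\ge\frac{44}3+\frac5{12}-\frac{249}2c_1-63c_2-36c_3\ge\frac{181}{12}-\frac{35}2\cdot\frac67=\frac1{12}.$$

Thus Eq. (7) holds for all $k\ge4$. Supplementary Note 1 and parts (a) and (b) of Supplementary Note 3 now apply to $F^{\rm st}$, which proves Theorem 4. ∎
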